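\documentclass[11pt,a4paper]{amsart}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\title[Dyadic reconstruction without duality]{Dyadic reconstruction of coherent risk\\ without duality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{maintheorem}{Theorem}
\renewcommand{\themaintheorem}{\Alph{maintheorem}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\ind}{\mathbf 1}
\newcommand{\Linf}{L^\infty}
\newcommand{\Zrho}{\mathcal Z_\rho}
\newcommand{\rep}{\mathsf R}

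\begin{document}
\begin{abstract}
Kania proved that law-invariant coherent risk estimators on dyadic samples come
from a single population risk precisely when they are invariant under
duplication, and that they determine this risk and its dual set. We give a
short elementary proof of the whole statement. Existence follows by sorting
cell averages, and uniqueness by averaging one block of coordinates of a finite
vector. The argument uses no separation theorem, spectral representation or
expected shortfall. The Jouini--Schachermayer--Touzi theorem, on which the
original proof of uniqueness rests, becomes a corollary. Uniqueness holds in
the larger class of all monotone law-invariant functionals.
\end{abstract}
\maketitle

\section{Introduction}

A coherent risk estimator (CRE), in the terminology of Aichele, Cialenco, Jelito
and Pitera \cite{ACJP}, is a function of a finite sample that obeys the axioms
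of \cite{ADEH}. These axioms concern one sample size at a time. The
reconstruction theorem of Kania \cite[Theorem~A]{Kania} determines when the
estimators at sizes $1,2,4,\ldots$ are restrictions of one risk measure. Our
purpose is to prove that theorem directly from the axioms.

We keep the notation of \cite{Kania}; definitions are collected in
Section~\ref{sec:preliminaries}. The probability space is $[0,1]$ with Lebesgue
measure $\lambda$. Level $m\geqslant0$ has $n_m=2^m$ cells
$I_{j,m}=((j-1)/n_m,j/n_m]$. For $x\in\R^{n_m}$ and $X\in L^1$, let
\[
 S_mx=\sum_{j=1}^{n_m}x_j\ind_{I_{j,m}},\qquad
 M_mX=\Bigl(\int_{I_{j,m}}X\,d\lambda\Bigr)_{j=1}^{n_m},\qquad
 P_m=n_mM_m,\qquad \E_m=S_mP_m.
\]
Thus $M_mX$ lists the masses of the cells and $P_mX$ the averages over them.
Duplication is the map $\rep_mx=(x_1,x_1,\ldots,x_{n_m},x_{n_m})$, and
$\Delta_n$ is the set of probability vectors in $\R^n$.

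\begin{maintheorem}[Kania]\label{thm:reconstruction}
For each $m\geqslant0$, let $r_m$ be a law-invariant CRE on $\R^{n_m}$.
The identities
\begin{equation}\label{eq:replication}
 r_{m+1}\circ\rep_m=r_m\qquad(m\geqslant0)
\end{equation}
are necessary and sufficient for the existence of a law-invariant coherent risk
measure $\rho:\Linf[0,1]\to\R$ with
\begin{equation}\label{eq:restrictions}
 \rho\circ S_m=r_m\qquad(m\geqslant0).
\end{equation}
When they hold, there is only one such $\rho$, it has the Fatou property, and
\begin{equation}\label{eq:reconstruction}
 r_m(P_mX)\uparrow\rho(X)\qquad(X\in\Linf).
\end{equation}
Moreover, the sets
\[
 D_m=\{a\in\Delta_{n_m}:-a\cdot x\leqslant r_m(x)\text{ for all }x\in\R^{n_m}\},
 \qquad \mathcal C_m=\{n_mS_ma:a\in D_m\}
\]
and the canonical dual set $\Zrho$ are related by
\begin{gather}
 \Zrho=\{Z\in L^1_+:\E Z=1,\ M_mZ\in D_m\text{ for all }m\}
      =\overline{\bigcup_{m\geqslant0}\mathcal C_m}^{\,L^1},
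 \label{eq:dual-set}\\
 D_m=M_m(\Zrho),\qquad \mathcal C_m\subseteq\mathcal C_{m+1}
 \qquad(m\geqslant0).
 \label{eq:dual-projection}
\end{gather}
\end{maintheorem}

The only earlier proof that we know is the one in \cite{Kania}. It represents
each $r_m$ by mixtures of expected shortfalls, using the Hahn--Banach theorem
and a finite form of Kusuoka's representation \cite{Kusuoka}. It then shows that
the representing sets at different levels are compatible, and defines $\rho$ as
the envelope of all the mixtures. Formula~\eqref{eq:reconstruction} requires a
separate proof that conditional expectation lowers risk on $\Linf$. These steps
are \cite[Lemmas~2.5, 3.1 and~2.7]{Kania}. Uniqueness relies in addition on the
theorem of Jouini, Schachermayer and Touzi \cite{JST} that law-invariant convex
risk measures have the Fatou property. For later proofs and extensions of that
theorem, see \cite{LM,NR,SS,Svindland}.

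We need none of these ingredients. We take \eqref{eq:reconstruction} as the
definition of $\rho$, which gives coherence, the restrictions and the Fatou
property at once. Law invariance follows by putting the cell averages of one
position in the order of those of another. For uniqueness, we enclose a quantile
function between its lower and upper dyadic step functions. Up to a permutation,
these two differ in a \emph{single} coordinate, and spreading that coordinate
over $k$ cells makes its effect small. This argument asks very little of a
competing extension.

\begin{maintheorem}\label{thm:uniqueness}
Let $r_m$, $m\geqslant0$, be law-invariant CREs. At most one monotone
law-invariant map $\eta:\Linf[0,1]\to\R$ satisfies $\eta\circ S_m=r_m$ for
all $m$.
\end{maintheorem}

Several of the ideas have antecedents. That averaging permuted copies lowers a
symmetric convex function is classical \cite{HLP}, and averages of
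rearrangements also drive \cite[Lemma~4.2]{JST}. Rahsepar and Xanthos
\cite[Theorem~4]{RX} extend a dilatation-monotone functional by a supremum over
all finite partitions, and Cherny and Grigoriev \cite{CG} derive law invariance
from dilatation monotonicity. In both works the functional is already defined on
every simple random variable. Our sorting step is an elementary counterpart of
Halmos's approximation of measure-preserving transformations by permutations of
dyadic intervals \cite{Halmos}. Nendel and Righi \cite[Theorem~3.2]{NR} use
one-sided approximation of quantiles to extend functionals from bounded
continuous functions.

Three devices come from \cite{Kania} itself. Lower and upper step functions occur
in the proof of Theorem~D there, for a quantile with finitely many jumps; their
risks are compared through the dual weights. Averaging an initial block of
coordinates is used in Section~7 there, for tail regularisation. Finally, our
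proof of \eqref{eq:dual-set} is essentially Kania's, ordered so that the
compatibility of the finite dual sets comes out as a consequence. The
simplification claimed here lies in existence, uniqueness and
\eqref{eq:reconstruction}. We do not revisit the stability, estimation or
nonstandard results of \cite{Kania}.

Section~\ref{sec:preliminaries} contains the definitions and the one finite
inequality that we need. Theorems~\ref{thm:reconstruction}
and~\ref{thm:uniqueness} are proved in Section~\ref{sec:reconstruction}.
Section~\ref{sec:consequences} records two by-products.

\section{Preliminaries}\label{sec:preliminaries}

\subsection{Risk measures and estimators}

\begin{definition}
A real-valued map $R$ on $\Linf$ or on $\R^n$ is \emph{coherent} if it is
monotone ($x\leqslant y$ implies $R(x)\geqslant R(y)$), cash additive
($R(x+c\ind)=R(x)-c$ for $c\in\R$), positively homogeneous and subadditive.
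A CRE is a coherent map on $\R^n$. \emph{Law invariance} means that $R$ depends
only on the distribution of its argument; on $\R^n$, this is invariance under
permutations of the coordinates.
\end{definition}

A map $\rho$ on $\Linf$ has the \emph{Fatou property} if
$\rho(X)\leqslant\liminf_k\rho(X_k)$ for every uniformly bounded sequence
$(X_k)$ converging almost surely to $X$. The canonical dual set of a coherent
$\rho$ is
\[
 \Zrho=\{Z\in L^1_+:\E Z=1,\ \E[-XZ]\leqslant\rho(X)\text{ for all }X\in\Linf\}.
\]
It is closed in $L^1$, since each of its defining conditions is closed.

A CRE vanishes at $0$. It is $1$-Lipschitz for the maximum norm, as one sees by
applying it to $y-d\ind\leqslant x\leqslant y+d\ind$ with $d=\|x-y\|_\infty$.
It is also convex, so a law-invariant CRE $R$ satisfies
\begin{equation}\label{eq:averaging}
 R(y)\leqslant R(x)\quad\text{whenever $y$ is an average of permutations of $x$.}
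\end{equation}

\subsection{Cell averages and distributions}

We use three standard facts. First, $\E_mZ\to Z$ in $L^1$ for every $Z\in L^1$.
Indeed, the $\E_m$ are contractions, they eventually fix any given dyadic step
function, and such functions are dense.

Secondly, write $F_X(s)=\lambda(X\leqslant s)$. For $X\in\Linf$, the quantile
function $q(u)=\inf\{s:F_X(s)\geqslant u\}$, $0<u<1$, is bounded and
non-decreasing, and has the same law as $X$. We extend it by $q(0)=q(0+)$ and
$q(1)=q(1-)$.

Thirdly, for $U,V\in\Linf$, Tonelli's theorem gives
\begin{equation}\label{eq:layers}
 \|U-V\|_1=\int_\R\lambda\bigl(\{U\leqslant s\}\mathbin{\triangle}
                               \{V\leqslant s\}\bigr)\,ds
 \geqslant\int_\R|F_U-F_V|\,ds.
\end{equation}
Equality holds if, for each $s$, one of the two sublevel sets contains the other.

\subsection{Exchanging the smallest value for the largest}

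\begin{lemma}\label{lem:exchange}
Let $R$ be a law-invariant CRE on $\R^n$, and let
$t_0\leqslant t_1\leqslant\cdots\leqslant t_n$. For $1\leqslant k\leqslant n$,
\[
 R(t_0,\ldots,t_{n-1})-R(t_1,\ldots,t_n)\leqslant t_k-t_0+\frac{t_n-t_0}{k}.
\]
\end{lemma}

\begin{proof}
Reorder $(t_1,\ldots,t_n)$ as $(t_n,t_1,\ldots,t_{n-1})$, and average over the
$k$ cyclic shifts of the first $k$ coordinates. With
$b=(t_n+t_1+\cdots+t_{k-1})/k\geqslant t_0$, the result is
\[
 v=(\underbrace{b,\ldots,b}_{k},t_k,\ldots,t_{n-1})
 \leqslant(t_0,\ldots,t_{n-1})+(b-t_0)\ind.
\]
By \eqref{eq:averaging}, monotonicity and cash additivity,
\[
 R(t_1,\ldots,t_n)\geqslant R(v)\geqslant R(t_0,\ldots,t_{n-1})-(b-t_0).
\]
It remains to note that $b-t_0\leqslant(t_n-t_0)/k+(t_k-t_0)$.
\end{proof}

\section{Reconstruction and the dual sets}\label{sec:reconstruction}

\subsection{Existence}

\begin{proof}[Proof of Theorem~\ref{thm:reconstruction}: existence, the Fatou
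property and \eqref{eq:reconstruction}]
Since $S_{m+1}\rep_m=S_m$, condition \eqref{eq:restrictions} implies
\eqref{eq:replication}. Now assume \eqref{eq:replication}, and let $X\in\Linf$.
The vector $\rep_mP_mX$ is the average of $P_{m+1}X$ and the vector obtained from
it by swapping coordinates $2j-1$ and $2j$ for all $j$. Hence
\eqref{eq:averaging} gives
\[
 r_m(P_mX)=r_{m+1}(\rep_mP_mX)\leqslant r_{m+1}(P_{m+1}X)\leqslant\|X\|_\infty,
\]
and we may define $\rho(X)$ by \eqref{eq:reconstruction}.

Each $P_m$ is linear and preserves order and constants. Thus each $r_m\circ P_m$
is coherent, and so is the limit $\rho$. If $X=S_\ell x$ and $m\geqslant\ell$,
then $P_mX$ arises from $x$ by repeated duplication, so $r_m(P_mX)=r_\ell(x)$.
This proves \eqref{eq:restrictions}. Since
\[
 |r_m(P_mX)-r_m(P_mY)|\leqslant\|P_m(X-Y)\|_\infty\leqslant n_m\|X-Y\|_1,
\]
the supremum $\rho$ is lower semicontinuous for the $L^1$ norm. By dominated
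convergence, it has the Fatou property.

To prove law invariance, let $X$ and $Y$ have the same law. List the cells of
level $m$ in an order along which $\E_mY$ is non-decreasing. Permute the values
of $\E_mX$ among the cells so that they too are non-decreasing along this list,
and call the resulting step function $W_m$. Every sublevel set of $W_m$ or of
$\E_mY$ is the union of an initial segment of the list, so any two are nested.
Also $F_{W_m}=F_{\E_mX}$ and $F_X=F_Y$. Therefore \eqref{eq:layers} yields
\begin{align*}
 \|W_m-\E_mY\|_1&=\int_\R|F_{\E_mX}-F_{\E_mY}|\,ds\\
 &\leqslant\int_\R|F_{\E_mX}-F_X|\,ds+\int_\R|F_Y-F_{\E_mY}|\,ds\\
 &\leqslant\|\E_mX-X\|_1+\|Y-\E_mY\|_1\longrightarrow0.
\end{align*}
Thus $W_m\to Y$ in $L^1$. By \eqref{eq:restrictions} and permutation invariance,
$\rho(W_m)=r_m(P_mX)\leqslant\rho(X)$. Lower semicontinuity gives
$\rho(Y)\leqslant\rho(X)$, and equality follows by symmetry.
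\end{proof}

\subsection{Uniqueness}

\begin{proof}[Proof of Theorem~\ref{thm:uniqueness}, and of uniqueness in
Theorem~\ref{thm:reconstruction}]
Let $X\in\Linf$ have quantile function $q$, and put
\[
 x_m^-=\bigl(q((j-1)/n_m)\bigr)_{j=1}^{n_m},\qquad
 x_m^+=\bigl(q(j/n_m)\bigr)_{j=1}^{n_m}.
\]
Then $S_mx_m^-\leqslant q\leqslant S_mx_m^+$ almost surely. Any $\eta$ as in the
statement therefore satisfies
\begin{equation}\label{eq:bracket}
 r_m(x_m^+)\leqslant\eta(q)=\eta(X)\leqslant r_m(x_m^-).
\end{equation}
For $1\leqslant k\leqslant n_m$, Lemma~\ref{lem:exchange} with $t_j=q(j/n_m)$
gives
\begin{equation}\label{eq:width}
 r_m(x_m^-)-r_m(x_m^+)\leqslant q(k/n_m)-q(0)+\frac{q(1)-q(0)}{k}.
\end{equation}
Let $m\to\infty$ and then $k\to\infty$. Since $q(0)=q(0+)$, the gap between the
bounds in \eqref{eq:bracket} tends to zero. These bounds do not depend on $\eta$,
so they determine $\eta(X)$.
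\end{proof}

\subsection{The dual sets}

\begin{proof}[Proof of Theorem~\ref{thm:reconstruction}: formulae
\eqref{eq:dual-set} and \eqref{eq:dual-projection}]
We show that each set in \eqref{eq:dual-set} is contained in the next, and the
last in the first. If $Z\in\Zrho$, then $M_mZ\in\Delta_{n_m}$ and
\[
 -M_mZ\cdot x=\E[-(S_mx)Z]\leqslant\rho(S_mx)=r_m(x)\qquad(x\in\R^{n_m}),
\]
so $M_mZ\in D_m$. If $M_mZ\in D_m$ for all $m$, then $Z$ is the $L^1$ limit of
$\E_mZ=n_mS_mM_mZ\in\mathcal C_m$. Lastly, for $a\in D_m$, the probability
density $Z_a=n_mS_ma$ satisfies
\[
 \E[-XZ_a]=-a\cdot P_mX\leqslant r_m(P_mX)\leqslant\rho(X)\qquad(X\in\Linf).
\]
Hence the closed set $\Zrho$ contains every $\mathcal C_m$, and
\eqref{eq:dual-set} follows.

We have seen that $M_m(\Zrho)\subseteq D_m$, and equality holds because
$M_mZ_a=a$. We have also seen that $\E_{m+1}$ maps $\Zrho$ into
$\mathcal C_{m+1}$, so $Z_a=\E_{m+1}Z_a\in\mathcal C_{m+1}$. This is
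\eqref{eq:dual-projection}.
\end{proof}

\begin{remark}
The proof did not use the fact that $\Zrho$ represents $\rho$. That fact follows
from finite-dimensional convexity. Given $X$, choose a linear functional
$x\mapsto-a\cdot x$ that is dominated by the sublinear map $r_m$ and agrees with
it at $P_mX$. Evaluation at $\pm\ind$ and at the coordinate vectors shows that
$a\in\Delta_{n_m}$. Thus $a\in D_m$ and $r_m(P_mX)=\E[-XZ_a]$, and
\eqref{eq:reconstruction} gives $\rho(X)=\sup_{Z\in\Zrho}\E[-XZ]$.
\end{remark}

\begin{example}
Theorem~\ref{thm:uniqueness} does not assume that $\eta$ is convex, but
convexity of the $r_m$ cannot be dropped. For irrational $\alpha\in(0,1)$,
consider the two versions of value at risk,
\[
 \eta_1(X)=-\inf\{s:F_X(s)\geqslant\alpha\},\qquad
 \eta_2(X)=-\inf\{s:F_X(s)>\alpha\}.
\]
Both are monotone, cash additive, positively homogeneous and law invariant. They
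agree on dyadic step functions, whose distribution functions take only rational
values. At $X=-\ind_{(0,\alpha]}$, however, $\eta_1(X)=1$ and $\eta_2(X)=0$.
\end{example}

\section{Convex risks and arbitrary sample sizes}\label{sec:consequences}

Call a real-valued map a \emph{convex risk measure} if it is monotone, cash
additive and convex. The second assertion below is the theorem of \cite{JST}
that is invoked in \cite{Kania}.

\begin{corollary}
Let the $r_m$ be law-invariant convex risk measures on $\R^{n_m}$ satisfying
\eqref{eq:replication}. Then \eqref{eq:reconstruction} defines a law-invariant
convex risk measure with the Fatou property, and this is the only monotone
law-invariant map satisfying \eqref{eq:restrictions}. In particular, every
law-invariant convex risk measure $\eta$ on $\Linf[0,1]$ has the Fatou property.
\end{corollary}

\begin{proof}
Apart from being passed on to the limit, homogeneity and subadditivity entered
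the proofs of existence and uniqueness only through convexity and $r_m(0)=0$.
The latter served to bound $r_m(P_mX)$. Here \eqref{eq:replication} gives
$r_m(0)=r_0(0)$, so $r_m(P_mX)\leqslant r_0(0)+\|X\|_\infty$, and both proofs
apply. For the last assertion take $r_m=\eta\circ S_m$; uniqueness gives
$\eta=\rho$.
\end{proof}

The bounds \eqref{eq:bracket} also identify the estimators at non-dyadic sizes.
This recovers the extension statement of \cite[Proposition~6.1]{Kania}, by the
common refinement used there.

\begin{corollary}
Let $R_n$, $n\geqslant1$, be law-invariant CREs on $\R^n$. Suppose that
$R_{kn}(y)=R_n(x)$ whenever $y$ repeats each coordinate of $x$ exactly $k$ times,
and let $\rho$ be the extension of $r_m=R_{n_m}$. Then $R_n(x)=\rho(X)$ for
every $X$ with law $n^{-1}\sum_{i=1}^n\delta_{x_i}$.
\end{corollary}

\begin{proof}
The quantile function $q$ of $X$ lists the sorted coordinates of $x$ on $n$
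equal intervals. Hence the three functions
$S_mx_m^-\leqslant q\leqslant S_mx_m^+$ are constant on each of $nn_m$ equal
intervals. Applying $R_{nn_m}$ to their vectors of values gives
$r_m(x_m^+)\leqslant R_n(x)\leqslant r_m(x_m^-)$. The same bounds hold for
$\rho(X)$ by \eqref{eq:bracket}, and their gap tends to zero by
\eqref{eq:width}.
\end{proof}

\subsection*{Declarations}

\noindent\textit{Data and computation.}
No data or numerical computations are used.

\medskip
\noindent\textit{AI assistance.}
The proofs and the text were produced by an AI model, Anthropic's Claude.

\end{document}
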